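# Three-state Neural Network: from the Hamiltonian to the Bayes Limit

Claude

*Autonomous unpublished manuscript*

## Abstract

The critical load for recall from arbitrarily weak cues is obtained exactly for the extremely diluted asymmetric Blume-Emery-Griffiths network. In the mean-field limit, even analog neurons with unlimited memory fail for $\alpha>1$. We construct a dynamics that succeeds for every $\alpha<1$, although each neuron stores and transmits only its three-valued state. It is the heat-bath rule with self-interactions, time-dependent gains of either sign and a prescribed updating order, all tuned to the load, the activity $a$ and the law of the cue. Without self-interactions the critical load is at most $0.810$. If the cue reveals the active sites, it becomes exactly $1/a$. For binary neurons the construction raises the classical value $2/\pi$ to $1$. At finite connectivity, three-state neurons storing binary patterns also reach the optimal threshold. The schedules are finite but very long.

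## 1 Introduction

An associative memory is judged by how many patterns it stores and by how poor a cue it can complete. Both can be computed for the extremely diluted asymmetric architecture. With binary neurons and Hebbian couplings, an arbitrarily small overlap grows to a finite value when the load is below $2/\pi$ [1]. Retrieval improves if the neurons have a silent state [2] or remember their past fields [3].

Dominguez Carreta and Korutcheva [4] derived a Blume-Emery-Griffiths (BEG) Hamiltonian for ternary patterns by expanding the mutual information. They found that its dynamics recovers a pattern from an almost vanishing overlap when the active sites are given, and that thermal noise can increase the information. They described this dynamics as almost optimal. Later work extended the derivation to $Q$ states [5], studied the flows of the diluted model [6], and showed that self-couplings enlarge the retrieval region of the symmetric model [7].

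The natural benchmark is Bayesian message passing with analog units [8], [9]. A three-state neuron has to round its field, so one expects it to fall short. On trees this expectation is a theorem: if each node sends one message from a fixed finite alphabet, reconstruction fails strictly before the Kesten-Stigum threshold [10]. Binary gates can compute the Bayesian estimate in a circuit built for that purpose [11], but a neural network has fixed synapses and no spare units.

Here we show that in a recurrent network the loss due to rounding can be removed. We keep the couplings and the three states of [4], and change only the gains, the self-interactions and the order of the updates. These may depend on the load, the activity and the law of the cue, but not on the patterns or the wiring. In the mean-field limit we prove the following.

- Recall from arbitrarily weak cues is possible for $\alpha<1$. It is impossible for $\alpha>1$, even with analog neurons, and for $\alpha>0.810$ without self-interactions.
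- When the neurons are read out block by block, they attain the weak-cue error rate and information of the best analog neurons, at all but countably many loads $\alpha<1$.
- For the cue used in [4], the critical load is $1/a$.

We also treat finite connectivity.

The construction lets a few neurons change very slowly while all the others repeatedly recompute their inputs. The slow neurons make rare thermal jumps, so their occupation probabilities encode an average that they could not store. Rare transitions were used for finite-memory testing by Hellman and Cover [12], and modulated jump rates underlie stochastic resonance [13]. Our correction of the rates for Gaussian noise resembles that of [14]. The new step is to nest such averages to any depth within one population, cancelling the fields of the neurons that are busy. The upper bound for analog neurons adapts the argument of [8], [9].

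Section 2 defines the model. Section 3 gives its mean-field theory and the bounds on the information. The dynamics is constructed in Section 4, the critical loads follow in Section 5, and Section 6 lists the limitations.

## 2 The model

The patterns $\xi_i^\mu$, with $\mu\le p$ and $i\le N$, are independent with law $\pi(\pm1)=a/2$, $\pi(0)=1-a$. The neurons take values in $\{0,\pm1\}$. We write $\pi(g)$ for the mean of $g$ under $\pi$, and put

$$v_1(s)=s,\quad v_2(s)=s^2,\quad \omega_1^2=a,\quad\omega_2^2=a(1-a),\quad u_r=\frac{v_r-\pi(v_r)}{\omega_r}.$$

The $u_r$ are centered and orthonormal. We include the case $a=1$, in which the neurons are binary and the index $r=2$ is dropped.

Each neuron independently chooses $C$ inputs at random. Its couplings and fields are

$$J^r_{ij}=\frac1C\sum_\mu u_r(\xi_i^\mu)u_r(\xi_j^\mu),\qquad H_{i,r}=\sum_{j\to i}J^r_{ij}\,v_r(\sigma_j).\tag{1}$$

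The fields of [4] are $h=H_1/\omega_1^2$ and $\theta=H_2/\omega_2^2$.

The *cue* $\sigma_i(0)$ is obtained by passing $\xi_i=\xi_i^1$ through a fixed channel, independently at each site. The overlap is $m=E[\xi\sigma]/a$ and the information is $I=I(\xi;\sigma)$, with initial values $m_0$ and $I_0$. Pinsker's inequality gives $a^2m^2\le2I$.

In a *scheduled dynamics* the neurons carry i.i.d. labels from a finite set, independent of everything else. The labels only fix the updating order. The dynamics is a finite list of steps. In each step the neurons with specified labels are updated by

$$P(\sigma\to s)\propto\exp\big[\gamma_1H_1s+\gamma_2H_2s^2-D(\sigma,s)\big].\tag{2}$$

The real gains $\gamma_r$ and the self-interaction matrix $D$ depend only on the step. An entry $D=+\infty$ forbids a move. The dynamics of [4] updates all neurons with $\gamma_r=\beta/\omega_r^2$ and $D=0$.

For the upper bounds we use a larger class. In an *unrestricted dynamics* each neuron keeps a *record*, consisting of its cue, an independent private random variable and all its past fields. In place of $v_r(\sigma)$ it sends arbitrary bounded functions of this record, called *signals*. We require only that, at each value of the fields, the signals are almost surely continuous in them. Scheduled dynamics are a special case.

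Except in Theorem 8, we fix the dynamics, let $N\to\infty$, and then let $C\to\infty$ with $p/C\to\alpha>0$.

A class of dynamics *recalls from weak cues* if there is a fixed positive overlap that some member of the class reaches for every cue with $m_0>0$. The member may depend on the law of the cue. Merely preserving the cue does not meet this definition.

## 3 Mutual Information

### 3.1 Mean-field theory

Our dynamics uses the same couplings many times, so we need the joint law of the fields at different times.

**Lemma 1.** *For any unrestricted dynamics, the pattern value and the record of a neuron converge in law to those of the following effective neuron. When the signal on channel $r$ is the random variable $f$, the field is*

$$\mathcal H_r(f)=u_r(\xi)\,E[u_r(\xi)f]+\sqrt\alpha\,Z_r(f).\tag{3}$$

*The $Z_r(f)$ are jointly Gaussian and centered, with $E[Z_r(f)Z_{r'}(f')]=\delta_{rr'}E[ff']$. They are independent of $\xi$, the cue and the private variable.*

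*Proof.* As $N\to\infty$, the ancestors of a neuron up to any fixed depth form a tree. Two neurons have disjoint trees, so population averages converge to expectations.

Let $\Xi_i=(\xi_i^\mu)_\mu$. We show by induction on time that the conditional law of the fields given $\Xi_i$ approaches, in probability, the law (3) given $\xi=\xi_i$. Let $g$ be a signal sent up to the present time, or a product of two such signals. By the induction hypothesis and continuity,

$$E[g_j\mid\Xi_j]-\bar g(\xi_j)\to0\quad\text{in }L^2,\tag{4}$$

where $\bar g(s)$ is the mean of $g$ for the effective neuron with $\xi=s$.

Given $\Xi_i$, the vector of all fields of $i$ is a sum of $C$ i.i.d. terms. Put $T_i=(p-1)^{-1/2}\sum_{\mu\ge2}u_r(\xi_i^\mu)$. By exchangeability of the patterns $\mu\ge2$, the conditional mean of a field is

$$u_r(\xi_i)E[u_r(\xi_j)f_j]+T_i\,E[T_jf_j].$$

The last expectation tends to zero by (4), and $T_i$ has variance one.

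Next put $S_r=(p-1)^{-1/2}\sum_{\mu\ge2}u_r(\xi_i^\mu)u_r(\xi_j^\mu)$. Its fourth moment given $\Xi_i$ is uniformly bounded. The conditional covariance of two fields is $\alpha E[S_rS_{r'}f_jf_j'\mid\Xi_i]+o(1)$. By (4) we may replace $f_jf_j'$ by a function of $\xi_j$, which is independent of $S_r,S_{r'}$. Since $E[S_rS_{r'}\mid\Xi_i]\to\delta_{rr'}$, the limit is $\alpha\delta_{rr'}E[ff']$.

Each summand has fourth moment $O(C^{-2})$, so Lyapunov's theorem completes the induction. ∎

The $Z_r(f)$ can be built by orthonormalizing the signals and attaching a new independent Gaussian to each new direction. Thus $\mathcal H_r$ is linear. We may also extend it to *auxiliary signals*, which are never sent, without changing the law of the dynamics. All the fields (3) are independent of the neuron's own label.

### 3.2 Bounds on the information

For $x=(x_1,x_2)\ge0$, let $Y^x_r=\sqrt{x_r}\,u_r(\xi)+G_r$, where the $G_r$ are independent standard Gaussians. Define

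$$\Psi_r(x)=E\big[E(u_r\mid Y^x)^2\big].$$

This function is continuous, at most $1$, and nondecreasing in both arguments. Moreover,

$$\Psi_r(x)\ge\frac{x_r}{1+x_r},\qquad \Psi_2(x)>0\ \text{ if }x_1>0,\qquad \Psi_r(y,y)=y+o(y).\tag{5}$$

The first relation follows by projecting $u_r$ on $Y_r^x$. The second holds because the odds of $\xi\ne0$ are proportional to $\cosh(\sqrt{x_1/a}\,Y_1^x)$. For the third, write $\Psi_r=E[\pi(u_r\Lambda)^2/\pi(\Lambda)]$ with

$$\Lambda(s)=\exp\sum_r\big(\sqrt y\,u_r(s)G_r-y\,u_r(s)^2/2\big).$$

Then $\pi(u_r\Lambda)/\sqrt y\to G_r$ and $\pi(\Lambda)\to1$. Dominated convergence applies because $\pi(\Lambda)\ge e^{-y}$.

Let $\alpha<1$. By (5), every fixed point of $\Psi/\alpha$ with $x_1>0$ has all coordinates at least $1/\alpha-1$. Iteration from $(y,y)$, with $0<y\le1/\alpha-1$, is increasing and converges to the least such fixed point, which we call $x^*(\alpha)$. Hence iteration from any $x$ with $x_1>0$ has lower limit at least $x^*(\alpha)$.

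The function $x^*$ is nonincreasing, so it has at most countably many discontinuities. It is right-continuous, since its limit from the right is a positive fixed point not exceeding $x^*(\alpha)$. Put

$$I^*(\alpha)=I(\xi;Y^{x^*}),\qquad P^*(\alpha)=E\max_sP(\xi=s\mid Y^{x^*}).$$

Let $\Psi_r^c$ be defined like $\Psi_r$, with conditioning also on the cue.

**Lemma 2.** *Suppose $\Psi^c_r(x)\le\alpha x_r$ for each $r$. In any unrestricted dynamics, the record can be generated from $(Y^x,\sigma(0))$ by a random map that does not involve $\xi$.*

*Proof.* This is true before any field is received. Assume it for the present record, of which all signals up to the present are functions. Let $(e_{r,k})_k$ be an orthonormal basis of their span on channel $r$.

The fields, including the next ones, are fixed linear combinations of the variables $u_r(\xi)E[u_re_{r,k}]+\sqrt\alpha\,G_{r,k}$. After a rotation these consist of pure noise and a multiple of $Y^{x'}$, where

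$$\alpha x_r'=\sum_kE[u_re_{r,k}]^2\le E\big[E(u_r\mid\text{record})^2\big]\le\Psi_r^c(x).$$

The two inequalities are Bessel's and the induction hypothesis. So $x'\le x$, and $Y^{x'}$ is obtained from $Y^x$ by rescaling and adding noise. ∎

**Proposition 3.** *Fix $a$, $\alpha$ and $\varepsilon>0$. If $I_0$ is small enough, the following hold for every unrestricted dynamics of any length.*

*(a) If $\alpha>1$, the record has information at most $\varepsilon$ about $\xi$.*

*(b) If $\alpha<1$ is a continuity point of $x^*$, the record has information at most $I^*(\alpha)+\varepsilon$. Any guess of $\xi$ based on it is right with probability at most $P^*(\alpha)+\varepsilon$.*

*Proof.* The cue and $Y^x$ are independent given $\xi$, so $I(\xi;\sigma(0)\mid Y^x)\le I_0$. By Pinsker's inequality, adding the cue changes the posterior law by at most $2I_0$ in mean squared $\ell^1$ distance. In particular,

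$$\Psi_r^c\le\Psi_r+2\|u_r\|_\infty^2I_0.\tag{6}$$

For small $I_0$, Lemma 2 therefore applies to any fixed $x$ with $\Psi_r(x)<\alpha x_r$ for each $r$. In (a) take $x=(y,y)$ with $y$ small. In (b) take $x=x^*(\alpha')$ with $\alpha'$ slightly below $\alpha$. ∎

Neurons without self-interaction stop earlier. Let $\varphi$ and $\bar\Phi$ be the standard Gaussian density and tail. Put

$$\alpha_0=\max_{z\ge0}\frac{2\varphi(z)^2}{\bar\Phi(z)}=0.8098\ldots\quad(a<1),\qquad\alpha_0=\frac2\pi\quad(a=1).$$

**Proposition 4.** *Let $\alpha>\alpha_0$. Suppose that each update draws the new state as a random function of the present fields alone, as in (2) with $D$ independent of $\sigma$. Then $\sup_tI(\xi;\sigma(t))\to0$ as $I_0\to0$, uniformly over schedules.*

*Proof.* Let $Y=Y^{(y,y)}$ with $y$ small. The projection of $E(u_r\mid Y)$ on $Y_r$ has squared norm $y/(1+y)$. By (5), it follows that $E(u_r\mid Y)=\sqrt y\,(G_r+o(1))$ in $L^2$.

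If $v\in\{0,\pm1\}$ and $P(v\neq0)=2\bar\Phi(z)$, then $|E[G_rv]|\le2\varphi(z)$. For binary neurons $z=0$. Thus, for small $y$, every state that is a random function of $Y$ satisfies

$$E[u_rv_r(\sigma)]^2\le\alpha y\,E[v_r(\sigma)^2].\tag{7}$$

The cue also satisfies (7) when $I_0$ is small, by (6) at $x=0$. By Cauchy-Schwarz, (7) is preserved when we average over labels. Finally, by (3), a population satisfying (7) produces fields that can be generated from $Y$.

By induction, the state for each label is always either the cue or a random function of $Y$. Its information is at most $\max(I_0,I(\xi;Y))$, and $y$ is arbitrarily small. ∎

## 4 Asymptotic Macro-dynamics

A *set* of neurons will mean an event defined by the label, and $|A|$ denotes its probability. We take the label to be a finite string of independent coins, which the schedule consults one after another.

Let $\mathcal F_t$ be generated by $\xi$, the cue, the coins and thermal variables used up to time $t$, and the $Z_r(f)$ of the signals introduced up to $t$. Lemma 1 has the following consequence, because uncorrelated jointly Gaussian variables are independent.

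**(F)** If $E[d\mid\mathcal F_t]=0$, then $\mathcal H_r(d)$ is a centered Gaussian. It is independent of $\mathcal F_t$ and of the fields of all $\mathcal F_t$-measurable signals, taken together.

Fix a *rest state* $s_0$, equal to $0$ if $a<1$ and to $-1$ if $a=1$, and put $w_r=v_r-v_r(s_0)$. Suppose that at time $t_0$ a set $W$ of *workers* is at rest, and that the state $\sigma^0$ at that time has $E[\xi\sigma^0]>0$. The neurons outside $W$ will keep their states.

We first describe what analog workers would compute. Let $X^1=\mathcal H_1(\sigma^0)$, let $\rho_k$ be the law of $\xi$ given $X^k$, and set

$$X_r^{k+1}=\mathcal H_r\big(1_W\,(\rho_k-\pi)(v_r)\big).$$

The signal here is $f=1_W\,\omega_rE(u_r\mid X^k)$. Since $X^k$ is independent of the label, induction shows that $X^k$ is equivalent to $Y^{x^k}$, with $E[u_rf]=|W|\omega_r\Psi_r(x^k)$ and $E[f^2]=|W|\omega_r^2\Psi_r(x^k)$. Therefore

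$$x^1=\Big(\frac{E[u_1\sigma^0]^2}{\alpha E[(\sigma^0)^2]},\,0\Big),\qquad x^{k+1}=\frac{|W|}\alpha\Psi(x^k).\tag{8}$$

For $k\ge2$, Bayes' rule gives

$$\ln\frac{\rho_k(s)}{\rho_k(s_0)}=b_k(s)+\sum_r\frac{w_r(s)X_r^k}{\alpha\omega_r^2}.\tag{9}$$

For $k=1$ only $r=1$ appears, and $1/(\alpha a)$ is replaced by a coefficient that is no larger. The constants $b_k(s)$ are bounded in terms of $a$ and $\alpha$, since $x_r^k\le1/\alpha$.

Apart from the constants $b_k$, Eq. (9) is the Gibbs law of the local Hamiltonian $hs+\theta s^2$ of [4] at temperature $\alpha$. Its fields, however, come from averaged and centered activities, which no neuron can display.

We introduce $v_r(\sigma^0)$, $1_W$ and the required $1_W\rho_k(v_r)$ as auxiliary signals at time $t_0$. Then $\rho_k$ is $\mathcal F_{t_0}$-measurable.

**Proposition 5.** *For every $k\ge1$ and $\varepsilon>0$ there is $\zeta=\zeta_k(\varepsilon)>0$, depending otherwise only on $a$ and $\alpha$, with the following property. Let $A,F\subset W$ be disjoint sets determined by time $t\ge t_0$, with $|W\setminus F|\le\zeta$ and with $F$ at rest. There is a finite list of steps (2), acting only on $A\cup F$ and leaving $F$ at rest, whose final state $\sigma'$ satisfies*

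$$E\Big[1_A\,\big\|P(\sigma'\in\cdot\mid\mathcal F_t)-\rho_k\big\|_1\Big]\le\varepsilon|A|.$$

*Proof.* Below, $\|\cdot\|$ is the $L^2$ norm and $c$ depends only on $a$ and $\alpha$.

For $k=1$, update $A$ once with the coefficients of $\rho_1$. The present state differs from $\sigma^0$ only on $W\setminus F$. So the field differs from $X^1$ by a variable of norm at most $c\sqrt\zeta$, independent of the label. The claim follows because (2) is Lipschitz in the fields.

Let $k\ge2$ and fix $s\ne s_0$. Let $K_s$ be the kernel that redraws a state in $\{s_0,s\}$ with odds $\rho_k(s):\rho_k(s_0)$ and leaves the third state alone. We first approximate $K_s$. For a pair of signals $f=(f_1,f_2)$, put

$$\ell(f)=\sum_r\frac{w_r(s)\,\mathcal H_r(f_r)}{\alpha\omega_r^2}.$$

This is the sum of a function of $\xi$ bounded by $c\|f\|$ and a centered Gaussian of standard deviation at most $c\|f\|$.

*The schedule.* We use parameters $\varepsilon'$, $\delta$ and $M$, and put $\lambda=M^{-2/3}$. Perform the following trial for $n=0,\dots,M-1$.

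1. With a new coin, place each neuron of $F$ in a set $B$ with probability $\delta$. Run the routine of level $k-1$ and accuracy $\varepsilon'$ on the pair $(B,F\setminus B)$.
2. Let the neurons of $A$ in state $s_0$ jump to $s$ with odds $\Omega_n=\lambda\exp[b_k(s)+\ell(v(\sigma))/\delta-\tau_n]$. Then return $B$ to rest.
3. Give each neuron of $F$, with probability $\delta$, a state drawn from $\pi$.
4. Let the neurons of $A$ in state $s$ jump to $s_0$ with odds $\Omega_n'=\lambda\exp[\ell(v(\sigma))/\delta-\tau_n']$. Then return $F$ to rest.

The constants $\tau_n,\tau_n'$ are chosen below. Steps 2 and 4 have the form (2), with gains $+1/(\alpha\delta\omega_r^2)$ and $-1/(\alpha\delta\omega_r^2)$ respectively. Step 3 and the resets have zero gains.

*The fields.* Let $\mathcal G$ be the $\sigma$-field at the start of the trial. For the state used in step 2, put $d_n=v(\sigma)-E[v(\sigma)\mid\mathcal G]$ and define the $\mathcal G$-measurable error $e_n$ by

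$$v(\sigma)=v(\sigma^0)+\delta\,1_W\rho_{k-1}(w)+\delta e_n+d_n.$$

Each component satisfies

$$\|e_{n,r}\|\le2\sqrt\zeta/\delta+2\sqrt\zeta+\sqrt{8\varepsilon'}.\tag{10}$$

The first term accounts for the states on $W\setminus F$. The second comes from replacing $1_F$ by $1_W$ in $E[1_B\rho_{k-1}(w_r)\mid\mathcal G]=\delta1_F\rho_{k-1}(w_r)$. The remainder is $\delta^{-1}E[1_B(w_r(\sigma)-\rho_{k-1}(w_r))\mid\mathcal G]$. It is bounded by $4$, and its mean modulus is at most $2\varepsilon'$ by induction. This gives the third term.

In step 4 the same decomposition holds with $\pi$ in place of $\rho_{k-1}$, conditioning at the start of step 3. We call its terms $e_n'$ and $d_n'$. The bound (10) holds for $e'_n$ too.

Choose $\tau_n=\operatorname{Var}\ell(d_n)/(2\delta^2)$ and $\tau_n'=\operatorname{Var}\ell(d_n')/(2\delta^2)$. These are numbers determined by the earlier steps. Put

$$U=b_k(s)+\frac{\ell(v(\sigma^0))}\delta+\ell(1_W\rho_{k-1}(w)),\qquad V=\frac{\ell(v(\sigma^0))}\delta+\ell(1_W\pi(w)).$$

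Then

$$\Omega_n=\lambda e^{U+\ell(e_n)}\,\Gamma_n,\qquad\Omega_n'=\lambda e^{V+\ell(e_n')}\,\Gamma_n'.$$

By (F), the factor $\Gamma_n$ has mean one and is independent of $\mathcal G$ and $\ell(e_n)$ together. The corresponding statement holds for $\Gamma_n'$.

The large term $\ell(v(\sigma^0))/\delta$ is common to both rates, and cancels in their ratio. By (9), $e^{U-V}=\rho_k(s)/\rho_k(s_0)$.

*Relaxation.* Let $\mathcal F$ be the $\sigma$-field before the first trial. Consider a neuron of $A$ that starts in $\{s_0,s\}$. Let $y_n$ be its probability, given $\mathcal F$, of being in state $s$ after $n$ trials. Put

$$\eta=\lambda(e^U+e^V),\qquad\bar y=\frac{e^U}{e^U+e^V}.$$

Averaging over $\Gamma_n$ and $\Gamma_n'$ gives

$$y_{n+1}-\bar y=(1-\eta)(y_n-\bar y)+\eta\Delta_n+R_n,$$

where

$$|\Delta_n|\le E\big[\,|e^{\ell(e_n)}-1|+|e^{\ell(e_n')}-1|\;\big|\;\mathcal F\big],\qquad|R_n|\le E\big[\Omega_n^2+\Omega_n'^2+\lambda e^V\Omega_n\mid\mathcal F\big].$$

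The squares come from replacing jump probabilities by odds. The last term accounts for the change of occupation between steps 2 and 4. Given $\xi$, all exponents are Gaussian, with means and variances bounded in terms of $\delta$. Hence the bound on $|R_n|$ has mean at most $c_\delta\lambda^2$ given $A$, uniformly in $n$ and $M$.

On the event $\eta\le1$ we obtain

$$|y_M-\bar y|\le(1-\eta)^M+\sum_n\eta(1-\eta)^{M-1-n}|\Delta_n|+\sum_n|R_n|.\tag{11}$$

As $M\to\infty$, we have $M\lambda\to\infty$ and $M\lambda^2\to0$. So $P(\eta>1)$ and the means of the first and last terms tend to zero.

The middle term must be bounded independently of $\delta$, since $\delta$ will depend on $\varepsilon'$. Its weights are $\mathcal F$-measurable. In taking its mean we may therefore remove the conditional expectation from the bound on $\Delta_n$. The resulting expression is independent of the label.

Let $G$ be a standard Gaussian vector, of dimension at most two, that spans the Gaussian parts of $U$ and $V$. Suppose $c\|e_n\|,c\|e_n'\|\le\kappa$ for all $n$. Orthogonal projection gives

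$$|\ell(e_n)|\le\kappa(1+|G|+|G'|),$$

where $G'$ is a standard Gaussian independent of $(\xi,G)$. The same holds for $e_n'$. The weights in (11) are functions of $(\xi,G)$ and sum to at most one. Conditioning on $(\xi,G)$ thus bounds the mean of the middle term by

$$2E\big[e^{\kappa(1+|G|+|G'|)}-1\big].$$

This tends to zero with $\kappa$, and involves neither $\delta$ nor $M$.

*Choice of the parameters.* Given the accuracy wanted for $K_s$, first choose $\kappa$. Next choose $\varepsilon'$ to control the last term of (10), and put $\delta=\min(1,\zeta_{k-1}(\varepsilon'))/2$. Then choose $\zeta\le\delta$ to control the other two terms. Step 1 is legitimate because

$$|W\setminus(F\setminus B)|\le\zeta+\delta\le\zeta_{k-1}(\varepsilon').$$

Finally take $M$ large. This realizes $K_s$ with any prescribed mean error, and completes the proof for $a=1$.

For $a<1$, apply $K_{+1}$ and then $K_{-1}$, and repeat this sweep $j$ times. Both kernels preserve $\rho_k$. One sweep leads from any state to $0$ with probability at least $\rho_k(0)^2$. The exact kernels therefore end within $2(1-\rho_k(0)^2)^j$ of $\rho_k$.

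The mean of this bound tends to zero at a rate depending only on $a$ and $\alpha$, because the log-odds (9) have bounded second moments. Fix $j$ so that it is at most $\varepsilon/2$, and realize each kernel with error $\varepsilon/(4j)$. These errors add, since the exact kernels are $\mathcal F_t$-measurable. ∎

The same proof samples from the law proportional to $\rho_k^\beta$, for any fixed $\beta>0$. One multiplies the coefficients of the top level by $\beta$, and $\zeta$ then depends also on $\beta$.

## 5 Phase diagram

For $0<\alpha<1$, define

$$\underline m(\alpha)=\int_\alpha^1\Big(1-\frac\alpha z\Big)dz=1-\alpha+\alpha\ln\alpha>0.$$

**Theorem 6.** *Let $0<a\le1$, $\alpha<1$ and $\varepsilon>0$, and take any cue with $m_0>0$. Each of the following is achieved by a scheduled dynamics that depends only on these data.*

*(a) The final state has overlap at least $\underline m(\alpha)-\varepsilon$.*

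*(b) The sequence of states of a neuron, together with its label, has information at least $I^*(\alpha)-\varepsilon$ about $\xi$. At a read-out time fixed by its label, the neuron equals $\xi$ with probability at least $P^*(\alpha)-\varepsilon$.*

*Proof.* Choose a set of *seeds* of small density $\nu$, which keep the cue throughout. Put all other neurons at rest.

(a) Divide the other neurons into small blocks $A_1,A_2,\dots$. At stage $j$, let $W_j$ consist of all neurons except the seeds and the earlier blocks. Apply Proposition 5 with a new $t_0$, $W=W_j$, $A=A_j$ and $F=W_j\setminus A_j$. The block $A_j$ is never updated again. Stop when $|W_j|<\alpha+\nu$.

Suppose the earlier blocks have nonnegative overlap. Resting neurons contribute zero overlap, so $x_1^1\ge\nu^2am_0^2/\alpha$. By (5) and (8),

$$\frac1{x_1^{k+1}}\le\frac{\alpha}{|W_j|}\Big(1+\frac1{x_1^k}\Big).$$

One depth $k$, independent of the stage and of the block size, therefore gives $\Psi_1(x^k)\ge1-\alpha/|W_j|-\nu/2$.

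A draw from $\rho_k$ has overlap $\Psi_1(x^k)$. Take the blocks smaller than $\zeta_k(a\nu/2)$. Then $A_j$ has overlap at least $1-\alpha/|W_j|-\nu\ge0$, which continues the induction. Summing over the blocks gives

$$m\ge\int_{\alpha+\nu}^{1-\nu}\Big(1-\frac\alpha z\Big)dz-\nu\ge\underline m(\alpha)-3\nu.$$

(b) Let $W$ be the complement of the seeds. By (8), $\liminf_kx^k\ge x^*(\alpha/(1-\nu))$. By right-continuity of $x^*$, we can choose $\nu$ and $k$ so that the information and the optimal success probability of $X^k$ fall short of $I^*$ and $P^*$ by arbitrarily little.

Treat small blocks $A\subset W$ in turn, with $F=W\setminus A$. Run the routine $R$ times with accuracy $\varepsilon_1$. Jointly with $\xi$, the outputs are within $R\varepsilon_1$ in total variation of $R$ conditionally independent draws from $\rho_k$.

An infinite sequence of such draws determines $\rho_k$. So their information tends to $I(\xi;X^k)$ as $R\to\infty$. Choose $R$ large and then $\varepsilon_1$ small.

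For the read-out, sample once from the law proportional to $\rho_k^\beta$. As $\beta\to\infty$, the success probability of this law tends to $E\max_s\rho_k(s)$. Then return the block to rest. ∎

With Proposition 3, this shows that the critical load for recall from weak cues is exactly $1$ at every activity. It also shows that both values in (b) are optimal for weak cues at every continuity point of $x^*$. In the interval $\alpha_0<\alpha<1$ the self-interactions are indispensable, by Proposition 4.

We next take the initial condition used in the phase diagrams of [4]. In a *support cue*, $\sigma(0)^2=\xi^2$, and each active site has the correct sign with probability $(1+m_0)/2$.

**Theorem 7.** *Let $0<a<1$ and use a support cue. If $\alpha<1/a$, then for all $m_0>0$ and $\varepsilon>0$ a scheduled dynamics ends with the exact support and with overlap at least $\underline m(a\alpha)-\varepsilon$. If $\alpha>1/a$, the overlap of any ternary estimate made by an unrestricted dynamics tends to zero with $m_0$, uniformly over the dynamics.*

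*Proof.* Forbid all moves into and out of the state $0$, and put $\gamma_2=0$. By (3), the field $H_1$ has mean $\xi E[\xi\sigma\mid\xi\ne0]$ and covariance $a\alpha E[\sigma\sigma'\mid\xi\ne0]$. The active neurons thus follow the binary effective dynamics at load $a\alpha$, and Theorem 6(a) applies.

For the converse take $x=(ay,1/\alpha)$. The condition of Lemma 2 for $r=2$ holds because $\Psi^c_2\le1$. At $m_0=0$, the value $\Psi_1^c(x)$ equals $\Psi_1(y)$ for binary patterns, which is $y+o(y)$. If $a\alpha>1$ and $y$ is small, this is less than $\alpha x_1$. The inequality persists for small $m_0$ by continuity. Lemma 2 and Cauchy-Schwarz give $am^2\le\Psi_1^c(x)\le a\alpha y$, and $y$ is arbitrarily small. ∎

For comparison, at $a=0.9$ and zero temperature the overlap is reported in [4] to vanish near $\alpha=0.13$, whereas $1/a\approx1.11$. Part of this gain is elementary, since freezing the support and using the sign rule of [1] gives $2/(\pi a)$. The remaining factor $\pi/2$ comes from Section 4.

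Finally we keep $C$ finite. The third state then permits a different construction, based on the familiar evaluation of a disjunctive normal form by a branching program of width three (see [15] for such programs).

**Theorem 8.** *Fix $C$ and $p$, let $N\to\infty$, and give the neurons three states even if $a=1$. Put $\bar\alpha=(p-1+1/a)/C$.*

*(a) If $\bar\alpha<1$, then for every cue with $m_0>0$ and every $\varepsilon>0$ a scheduled dynamics, now depending also on $C$ and $p$, ends with overlap at least $\underline m(\bar\alpha)-\varepsilon$.*

*(b) If $a=1$ and $p>C$, the record in any unrestricted dynamics has information at most $I_0/(1-C/p)$.*

*Thus binary patterns can be recalled from weak cues for $p<C$, and cannot for $p>C$.*

*Proof.* (a) Use the seeds, blocks and stages of Theorem 6(a), with rest state $0$. In a stage with workers $W$, define

$$L_i^1=\sum_{j\to i}J^1_{ij}\sigma_j^0,\qquad L_i^{k+1}=\sum_{j\to i}J^1_{ij}1_W(j)L_j^k.$$

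Put $\mathbf u=(u_1(\xi^\mu))_\mu$, $\Theta_k=E[u_1(\xi)L^k]$ and $Q_k=E[|\mathbf u|^2(L^k)^2]/(C\bar\alpha)$.

Reversing a pattern $\mu\ge2$ changes neither the couplings nor the cue, so $E[u_1(\xi^\mu)L^k]=0$. Given $\mathbf u_i$, the variable $L_i^{k+1}$ therefore has mean $u_1(\xi_i)\Theta_{k+1}$, where $\Theta_{k+1}=|W|\Theta_k$. Its conditional variance is at most

$$\frac{|W|}C\,E\big[(\mathbf u_i\cdot\mathbf u_j)^2(L_j^k)^2\mid\mathbf u_i\big].$$

The matrix $E[\mathbf u\mathbf u^T]$ is the identity, and $E[|\mathbf u|^2\mathbf u\mathbf u^T]$ is $C\bar\alpha$ times the identity. Hence

$$\frac{\max\{Q_{k+1},\,E[(L^{k+1})^2]\}}{\Theta_{k+1}^2}\le1+\frac{\bar\alpha}{|W|}\,\frac{Q_k}{\Theta_k^2}.$$

Here $Q_1$ is bounded and $\Theta_1\ge\nu\sqrt a\,m_0$. The estimate $\operatorname{sign}E(\xi\mid L^k)$, with ties sent to $+1$, thus has overlap at least

$$E\big[E(u_1\mid L^k)^2\big]\ge\frac{\Theta_k^2}{E[(L^k)^2]}\ge1-\frac{\bar\alpha}{|W|}-o(1)$$

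as $k\to\infty$, uniformly for $|W|\ge\bar\alpha+\nu$. The summation in Theorem 6(a) applies once a block can compute this estimate.

We show by induction that a block can compute any two-valued function of $L^k$. The variable $L^1$ is the field with the workers at rest. For each block $B$ and each of the finitely many values $z$ of $L^k$, let $B$ compute and display $1\{L^k=z\}$, and call the resulting field $H^{B,z}$. Then

$$L^{k+1}=\sum_{B,z}z\,(H^{B,z}-L^1).$$

So the desired value is a function of finitely many repeatable readings, each with finitely many outcomes.

Start the computing block at $0$. For every list of outcomes on which the function takes its first value, do the following.

1. Send $0$ to $+1$.
2. For each reading, prepare its display, send $+1$ to $0$ unless the field has the listed value, and clear the display. This test takes two threshold steps.
3. Send $+1$ to $-1$.

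A neuron ends at $-1$ if one of the lists matches its readings, and at $0$ otherwise. One more step renames these two states.

Blocks in the middle of a computation are skipped when displays are prepared. By induction on the depth, the result is still exact at every neuron whose ancestor tree of depth $k$, including the root, has all its workers in different blocks. Indeed, at each neuron of that tree whose result is needed, no input belongs to a block that is waiting for that result. The exceptional probability is at most $(1+C+\dots+C^k)^2$ times the largest block density, and is negligible for small blocks.

The threshold steps are limits of (2). There are finitely many steps and field values, so large finite gains approximate them with arbitrarily small error.

(b) For $a=1$, the products $\xi_i^\mu\xi_j^\mu$ on the edges of a tree are independent uniform signs. Given $J^1_{ij}$, the values $\xi_i$ and $\xi_j$ are joined by a binary symmetric channel of correlation $CJ^1_{ij}/p$, whose mean square is $1/p$. Passing a binary variable through such a channel multiplies its information about any other variable by at most the squared correlation [16].

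Let $I_k$ be the information about the root contained in all cues and couplings up to depth $k$. The root's cue and its $C$ branches are independent given $\xi_i$. Therefore $I_{k+1}\le I_0+(C/p)I_k$, which gives the bound. ∎

## 6 Conclusions

In this paper we determined how far recall from weak cues can be improved in the diluted BEG network without changing its synapses. In the mean-field limit the critical load is $1$, or $1/a$ when the active sites are known. Three-state neurons reach these loads, so analog neurons offer no further gain. By Eq. (9), the relative weight of the two terms in the Hamiltonian of [4] is already the Bayesian one. The improvement comes from averaging the activities that enter it.

The cost is paid in time and tuning. The number of steps is independent of $N$, and in Theorems 6 and 7 also of $C$, but it is very large and the schedule depends on the law of the cue. The optimal estimates of Theorem 6(b) appear block by block. For a single simultaneous state we have proved only the bound $\underline m$.

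It remains open whether one periodic schedule can amplify all weak cues up to $\alpha=1$, how many updates are necessary, and whether the construction extends to the fully connected network.

## References

[1] B. Derrida, E. Gardner and A. Zippelius, Europhys. Lett. **4**, 167 (1987).

[2] C. Meunier, D. Hansel and A. Verga, J. Stat. Phys. **55**, 859 (1989).

[3] I. Meilijson and E. Ruppin, Network **4**, 195 (1993).

[4] D. R. Dominguez Carreta and E. Korutcheva, Phys. Rev. E **62**, 2620 (2000); cond-mat/9912328.

[5] D. Bollé and T. Verbeiren, Phys. Lett. A **297**, 156 (2002).

[6] D. Bollé, D. R. C. Dominguez, R. Erichsen Jr., E. Korutcheva and W. K. Theumann, Phys. Rev. E **68**, 062901 (2003).

[7] D. Bollé and J. Busquets Blanco, *The synchronous BEG neural network with variable dilution*, cond-mat/0505326.

[8] M. Celentano, A. Montanari and Y. Wu, *The estimation error of general first order methods*, COLT (2020).

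[9] A. Montanari and Y. Wu, *Statistically optimal first order algorithms: a proof via orthogonalization*, arXiv:2201.05101.

[10] V. Jain, F. Koehler, J. Liu and E. Mossel, *Accuracy-memory tradeoffs and phase transitions in belief propagation*, COLT (2019); arXiv:1905.10031.

[11] A. Moitra, E. Mossel and C. Sandon, *Parallels between phase transitions and circuit complexity?*, COLT (2020).

[12] M. E. Hellman and T. M. Cover, Ann. Math. Statist. **41**, 765 (1970).

[13] B. McNamara and K. Wiesenfeld, Phys. Rev. A **39**, 4854 (1989).

[14] D. M. Ceperley and M. Dewing, J. Chem. Phys. **110**, 9812 (1999).

[15] D. A. Barrington, J. Comput. Syst. Sci. **38**, 150 (1989).

[16] R. Ahlswede and P. Gács, Ann. Probab. **4**, 925 (1976).
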